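# How Good a Community Can Affinities Create in a Preferential Attachment Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vertex affinities were added to preferential attachment in order to produce communities. In the resulting PAGA model the affinity function is arbitrary, apart from a bound $a$ on its averages. We ask how much structure the best choice of this function can create.

For $m\ge2$ edges per vertex, we prove that no affinity function creates a well-separated community of more than logarithmic size. We determine, with sharp constants, the largest such community, the largest relaxation time and, for $a<1$, the largest diameter. The three extremes are attained by stars, brooms and paths, respectively. For large $m$ we also show that communities of intermediate size become possible at conductance $1/(1+2a)$.

## 1 INTRODUCTION

Social and information networks contain both hubs and communities. Preferential attachment explains the hubs, but the graphs it produces are hard to cut. A natural remedy is to let similar vertices attract each other.

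Lee, Zaheer, Günnemann and Smola [1] do so in Preferential Attachment in Graphs with Affinities (PAGA). A new vertex $t$ chooses an old vertex $v$ with weight equal to the in-degree of $v$ plus a multiple of an affinity $f(v,t)$. They exhibit communities for a block-diagonal $f$, and state a logarithmic diameter bound for general $f$.

The freedom in $f$ is very large. It may describe a lattice, a hierarchy, or $\sqrt n$ groups with no affinity between them. One might expect the model to reproduce communities of any size and quality. We show that it cannot, and we find the limits by optimizing over all affinity functions.

**Outline:** Sec. 2 discusses earlier work. Sec. 3 defines the model and states the results. Sec. 4 constructs the affinities that attain our bounds, and Sec. 5 concludes. The bounds themselves are proved in the appendix.

## 2 RELATED WORK

We measure a community by its conductance. A *community* in a graph with $mn$ edges is a connected vertex set $S$ with $\mathrm{vol}(S)\le mn$. It is a *$\delta$-community* if $\phi(S)\le\delta$. The notation is collected below.

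| Symbol | Meaning |
|---|---|
| $V_t$, $G_m^t$ | $\{1,\dots,t\}$ and the graph on it, with $mt$ edges; $G=G_m^n$ |
| $\bar f(\cdot,t)$ | Average affinity $\frac1{t-1}\sum_{v<t}f(v,t)$ |
| $\mathrm{vol}(S)$ | Sum of the degrees in $S$, loops counting twice |
| $\partial S$ | Edges with exactly one endpoint in $S$ |
| $\phi(S)$ | Conductance $\lvert\partial S\rvert/\mathrm{vol}(S)$ |
| $\lambda$ | Second smallest eigenvalue of the normalized Laplacian |

### 2.1 Constant affinity

For $f\equiv a$, PAGA is the Buckley-Osthus model [2], with degree exponent $2+a$. Mihail, Papadimitriou and Saberi [3] proved constant conductance for classical preferential attachment. Recent work treats large-set expansion [4], sharper expansion and modularity bounds [5], and cutoff for the random walk [6]. For $a<1$ the diameter has order $\log\log n$ [7, 8]. None of these results allows a general $f$. Appendix B uses the idea from [7] of joining layers of hubs through late vertices.

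### 2.2 Communities in geometric and real networks

When similarity multiplies popularity, as in geometric preferential attachment [9], the graph can have balanced cuts with $o(n)$ edges. Real networks behave differently. Leskovec et al. [10] found that their best communities are small pieces hanging off a core, while larger sets have worse conductance. They also proved a result of this kind for a random graph without attributes. We show that additive affinities can never create large well-separated communities.

### 2.3 Randomly perturbed graphs

The closest work is by Krivelevich, Reichman and Samotij [11], who extend results on the Newman-Watts model [12]. They add sparse uniform random edges to any connected graph. Connected sets larger than $K\log n$ then expand, the diameter is $O(\log n)$, and for bounded degeneracy the mixing time is $O(\log^2n)$. The constants are not determined.

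Their theorems do not cover PAGA. Here the random edges replace affinity edges, and their endpoints follow a reinforced distribution that $f$ itself steers. We borrow two ideas from [11]: encoding connected sets by an exploration, and splitting a set into pieces joined by random edges. Sharp constants require a finer encoding, which tracks depth as well as size. Brooms are also known to be extremal for mixing on deterministic trees of given diameter [13].

## 3 Communities under Arbitrary Affinities

### 3.1 Motivation and Contributions

Put $p=1/(1+a)$ and $q=1-p$. At most a fraction $q$ of the edges follow the affinity, and almost all others copy the head of a random earlier edge. A well-separated community must avoid the copied edges.

This suggests two prices. Extending an isolated path by one vertex succeeds with probability $q^m$. Adding a leaf to an isolated star is cheaper, because a candidate whose $m$ edges are all copies does no harm and can be replaced by the next one. We define

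$$\kappa_P=\log\frac1{q^m},\qquad \kappa_S=\log\frac{1-p^m}{q^m}.$$

For $m\ge2$ we have $0<\kappa_S<\kappa_P$. A slow random walk needs both depth and mass, and the best trade between them gives a third constant:

$$\kappa_B=\min_{0<\vartheta\le\pi/2}(\kappa_P\vartheta+\kappa_S\cot\vartheta)=\kappa_P\arcsin\sqrt{\kappa_S/\kappa_P}+\sqrt{\kappa_S(\kappa_P-\kappa_S)}. \tag{1}$$

We prove that no affinity function beats these prices. To first order:

- The largest well-separated community has $\log n/\kappa_S$ vertices.
- The largest diameter is $2\log n/\kappa_P$ when $a<1$.
- The largest relaxation time is $2(\log n/\kappa_B)^2$.

We also locate, for large $m$, the conductance at which larger communities appear.

### 3.2 Model

Fix $m\ge2$, $a>0$ and $t_0\ge1$. Let $\mathcal F_a$ be the class of all $f\ge0$ with $\bar f(\cdot,t)\le a$ for $t>t_0$. The function may depend on $n$, but not on the evolving graph. Throughout, *whp* means with probability $1-o(1)$ uniformly over $f\in\mathcal F_a$. Random attributes are therefore covered by conditioning on them.

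Vertex 1 has $m$ loops. The $i$th edge of vertex $t$ has number $e=m(t-1)+i$, *tail* $t$ and *color* $i$. Let $D_e(v)$ count the earlier edges with head $v$, and let $Z_e=e-1+e\bar f(\cdot,t)$. For $t\ge2$, the rule of [1, Eq. (15)] is

$$\Pr\{e\text{ has head }v\}=\begin{cases}(D_e(v)+mf(v,t))/Z_e & v<t,\\ (D_e(t)+i\bar f(\cdot,t))/Z_e& v=t.\end{cases}\tag{2}$$

Whatever the past, $e$ is a loop with probability at most $i/e\le1/t$.

Equivalently, each edge independently makes one of three choices:

- It is an *affinity edge* to $v<t$, with probability $mf(v,t)/Z_e$.
- It *copies* the head of $e'<e$, with probability $1/Z_e$ for each $e'$.
- It is a loop, with probability $i\bar f(\cdot,t)/Z_e$.

Edges of the last two kinds are *free*. The first $mt_0$ edges are declared free, whatever they chose. For $e>mt_0$ we have $Z_e\le e/p$, and the probability $q_e$ of an affinity edge is at most $q$. If such an edge is free and $H_e$ earlier edges have their head in $S$, then its probability $r_e$ of landing in $S$ satisfies

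$$\frac{pH_e}{e-1}\le r_e\le\frac{H_e+ma}{e-1}.\tag{3}$$

Finally, $\mathrm{vol}(S)\le2m|S|+|\partial S|$. Hence $\phi(S)\le\frac12$ implies $\mathrm{vol}(S)\le4m|S|$.

### 3.3 Community size

**Theorem 1** *For every $\varepsilon>0$ there is $\delta>0$ such that whp $G$ is connected and every $\delta$-community has at most $(1+\varepsilon)\log n/\kappa_S$ vertices. For some $f\in\mathcal F_a$, whp there is a community with at least $(1-\varepsilon)\log n/\kappa_S$ vertices and only $m$ boundary edges.*

**Proof:** The example is in Sec. 4. The bound is proved in Appendix A in four steps:

1. Sample the possible affinity edges in advance, and count their connected sets by size and depth.
2. Bound the probability that a union of such sets becomes a community.
3. Exclude sets of linear size by a sum over all cuts.
4. Choose the parameters so that the losses are arbitrarily small. □

**Corollary 2** *Whp the diameter is $O(\log n)$ and the lazy random walk mixes in time $O(\log^2n)$.*

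**Proof:** Take $\varepsilon=1$ and $\delta\le\frac12$. Beyond radius $2\log n/\kappa_S$, the volume of any ball grows by a factor $1+\delta$ per step until it exceeds $mn$. Two balls of that volume meet.

Fountoulakis and Reed [14] bound the mixing time by $O(\sum_j\Phi_j^{-2})$. Here $1\le j\le\lceil\log_2(2mn)\rceil$, and $\Phi_j$ is the least conductance of a connected set with stationary mass in $[2^{-j-1},2^{-j}]$, or 1 if there is none. Above volume $O(\log n)$ the conductance exceeds $\delta$. Below it, the conductance is at least $1/\mathrm{vol}(S)$, so these terms are bounded by a geometric series with sum $O(\log^2n)$. □

### 3.4 Diameter and relaxation time

The next result gives the best constant in the small world bound of [1, Theorem 3]. It covers the range of $a$ used there for real networks.

**Theorem 3** *Let $a<1$ and $\varepsilon>0$. Whp the diameter is at most $(2+\varepsilon)\log n/\kappa_P$. For some $f\in\mathcal F_a$ it is whp at least $(2-\varepsilon)\log n/\kappa_P$.*

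The relaxation time $1/\lambda$ is maximized by neither stars nor paths.

**Theorem 4** *Let $a>0$ and $\varepsilon>0$. Whp $1/\lambda\le(2+\varepsilon)(\log n/\kappa_B)^2$. For some $f\in\mathcal F_a$, whp $1/\lambda\ge(2-\varepsilon)(\log n/\kappa_B)^2$.*

### 3.5 Conductance threshold

We now allow communities of moderate quality. Let $\varphi^*=1/(1+2a)$. For $0<\varphi<\varphi^*$ put

$$\psi=\frac{2\varphi}{1+\varphi}<p,\qquad I=\psi\log\frac\psi p+(1-\psi)\log\frac{1-\psi}q>0 .$$

**Theorem 5** *(i) Let $0<\varphi<\varphi^*$ and let $m$ be large in terms of $a$ and $\varphi$. There is $\eta>0$ such that whp no $\varphi$-community $S$ satisfies*

$$\frac{\log n}{mI-6\log m}<|S|\le\eta n .$$

*For some $f\in\mathcal F_a$, whp there is a $\varphi$-community of logarithmic size at least $\log n/(mI+6\log m)$.*

*(ii) Let $\varphi>\varphi^*$, $m\ge2$, $k\to\infty$ and $k=o(n)$. For some $f\in\mathcal F_a$, whp there is a $\varphi$-community of size $(1+o(1))k$.*

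In terms of the nominal degree exponent $\tau=2+a$, the threshold is $1/(2\tau-3)$. Tuning the model toward heavier tails thus forces weaker communities. The value $a=0.48$ from the experiments of [1] gives $\varphi^*\approx0.51$.

## 4 Extremal Affinities

This section proves the existence claims. Fix $\alpha>0$ and $\beta\ge0$. Cut $2,3,\dots$ into consecutive blocks. A block starting at $t$ consists, in order, of a base $u_0$, a handle $u_1,\dots,u_L$ and $N$ candidates, where

$$L=\lceil\alpha\log t\rceil,\qquad N=\lceil\beta\log t/(1-p^m)\rceil .$$

The parent of $u_0$ is the previous base, or vertex 1 for the first block. The parent of $u_j$ is $u_{j-1}$, and the parent of each candidate is $u_L$. Set $f(v,t)=a(t-1)$ if $v$ is the parent of $t$, and $f(v,t)=0$ otherwise. Then $\bar f(\cdot,t)=a$ and $q_e=q-O(1/t)$.

**Lemma 6** *If $\kappa_P\alpha+\kappa_S\beta<1$, then whp $G$ contains two disjoint, non-adjacent brooms. Each is a path of $(\alpha+o(1))\log n$ vertices with $(\beta+o(1))\log n$ leaves at its last vertex, all edges being $m$-fold. Its only boundary edges are the $m$ edges from $u_1$ to the base.*

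**Proof:** Consider the blocks among the last $n/\log^2n$ vertices. Let $M$ be a mode of $\mathrm{Bin}(N,1-p^m)$. Call a block good if the handle and exactly $M$ candidates send only affinity edges, while the other candidates send only free edges. This has probability

$$(1+o(1))\,q^{mL}\binom NMq^{mM}p^{m(N-M)}\ge(1+o(1))\frac{\exp(-\kappa_PL-\kappa_SM)}{N+1}=n^{-\kappa_P\alpha-\kappa_S\beta+o(1)} .$$

There are $n^{1-o(1)}$ independent blocks, so whp two are good.

Condition on the set of affinity edges and take the first two good blocks. The brooms consist of their handles and their $M$ attached candidates. No affinity edge enters them from outside. Until a free edge has landed in them, each free edge does so with probability $O(\log n/n)$, by (3). Only $O(n/\log^2n)$ edges are late enough, so whp none does. □

**Stars and paths:** For Theorem 1 take $\beta$ close to $1/\kappa_S$ and $\alpha$ small. For Theorem 3 take $\beta=0$ and $\alpha$ close to $1/\kappa_P$, and consider the two tips.

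**Brooms:** For Theorem 4 let $\vartheta$ be the minimizer in (1). For small $\zeta>0$ take $\alpha=(1-\zeta)\vartheta/\kappa_B$ and $\beta=(1-\zeta)\cot\vartheta/\kappa_B$. On one broom let $\omega=\vartheta/L$ and $h(u_j)=\sin\omega j$. Put $h=\sin\vartheta$ on its leaves and $h=0$ elsewhere. Write

$$\mathcal E(h)=\sum_{\text{edges }uv}(h(u)-h(v))^2,\qquad\|h\|^2=\sum_v\deg(v)h(v)^2.$$

Since $\omega M\to\cot\vartheta$,

$$\mathcal E(h)\sim m\omega\int_0^\vartheta\cos^2s\,ds,\qquad\|h\|^2\sim\frac{2m}\omega\Big(\int_0^\vartheta\sin^2s\,ds+\sin\vartheta\cos\vartheta\Big).$$

The ratio is asymptotic to $\omega^2/2$. The two brooms give a two-dimensional space of functions with this Rayleigh quotient. Hence $1/\lambda\ge(2-o(1))(1-\zeta)^2(\log n/\kappa_B)^2$.

**Below the threshold:** For Theorem 5(i) take $\beta=0$ and $\alpha=1/(mI+3\log m)$. Now call a block good if each handle vertex sends exactly $\lfloor\psi m\rfloor-1$ free edges. By Stirling's formula this has probability at least $\exp(-mI-2\log m)$ per vertex when $m$ is large. As in Lemma 6, whp some good handle receives no free edge. It is connected, no edge enters it, and at most $L(\psi m-1)+m\le\psi mL$ edges leave it. Its conductance is at most $\psi/(2-\psi)=\varphi$.

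**Above the threshold:** For Theorem 5(ii) let $N=\lceil k/(1-p^m)\rceil$. Each of the last $N$ vertices $t$ puts its entire affinity $a(t-1)$ on vertex $n-N$. Earlier vertices use $f\equiv a$. Let $S$ consist of $n-N$ and the vertices that send it an affinity edge.

Whp $|S|=(1+o(1))k$, at least $(q-o(1))mN$ edges are internal, and at most $(p+o(1))mN$ leave. By (3), the expected number entering is $O(N^2/n)=o(N)$. Thus whp $\phi(S)\le p/(p+2q)+o(1)=\varphi^*+o(1)$.

## 5 Conclusion and Future Work

Additive affinities create much less separation than their generality suggests. Whatever the function, well-separated communities have logarithmic size, and two explicit prices govern their size, their depth and their effect on random walks.

Three questions remain open. We do not know the worst diameter for $a\ge1$. Theorem 5 is sharp only as $m\to\infty$, and it does not treat sets larger than $\eta n$. Finally, link recommenders choose affinities after seeing the graph, which our counting argument does not allow.

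## A Proof of Theorem 1

### A.1 Counting sets in the plan

Independently for each $e>mt_0$, with probability $q_e/q$ give $e$ a *planned head*. This is a vertex $v$ older than the tail $t$, chosen proportionally to $f(v,t)$. The planned edges form the *plan* $\Gamma$. Given $\Gamma$, each planned edge independently becomes an affinity edge to its planned head with probability $q$. All other edges are free. This reproduces (2).

Fix a vertex set $S$. A *defect* of $S$ is an edge with tail in $S$ and no planned head in $S$. Let $d(S)$ count the defects, and let $j(S)$ count the planned edges entering $S$ from outside. The oldest vertex of $S$ shows that $d(S)\ge m$.

The letter $P$ always denotes a set that is connected in $\Gamma$. For $v\in P$, follow planned edges of color $i$ from $v$ for as long as they exist and stay in $P$. Let $L_i(P,v)$ be the number of vertices visited.

**Lemma 7** *For all $\Gamma$, $v$, $i$ and all $s,\theta\in(0,1)$,*

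$$\sum_{P\ni v}(1-\theta)^{|P|+j(P)+d(P)}\,\theta^{2d(P)}\,s^{j(P)}\,(1-s^m)^{|P|-L_i(P,v)}\le1 .$$

**Proof:** We give a random procedure that outputs each $P$ with probability at least its summand.

A *descent* accepts its current vertex. It then stops with probability $\theta$, and otherwise moves along a specified planned edge and repeats. The procedure fails if that edge does not exist. Begin with a descent from $v$ along color $i$. Then repeatedly apply the first available rule.

1. Take the first vertex that is neither accepted nor rejected and has $m$ planned heads, all accepted. Reject it with probability $s^m$, and accept it otherwise.
2. Take the first undismissed planned edge with exactly one accepted endpoint. Dismiss it with probability $1-\theta$. Otherwise start a descent at its other endpoint, always moving along the first outgoing planned edge whose head is not accepted.
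3. Output the accepted set.

Given $P\ni v$, consider the following run. The first descent stops after $L_i(P,v)$ vertices. Rule 1 accepts a vertex exactly when it lies in $P$. Rule 2 dismisses an edge exactly when its other endpoint is outside $P$. Later descents stop on first reaching the tail of a defect.

These descents are possible and stay in $P$. Indeed, when one starts, Rule 1 is unavailable and no vertex of $P$ has been rejected. So every unaccepted vertex of $P$ that sends no defect has all its planned heads in $P$, and one of them is unaccepted. The descent moves to ever older vertices, so it has not itself accepted that head in the meantime. Since $P$ is connected, the run outputs $P$.

Distinct descents end at distinct tails of defects, so there are at most $d(P)$ of them. Starting and stopping them has probability at least $\theta^{2d(P)}$. They make at most $|P|$ moves, and at most $j(P)+d(P)$ edges are dismissed. Rule 1 accepts at most $|P|-L_i(P,v)$ vertices and rejects at most $j(P)/m$. Multiplying these probabilities proves the claim. □

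### A.2 Joining the pieces

The *pieces* of $S$ are the components of $\Gamma[S]$. Form a multigraph whose vertices are the pieces and whose edges are the free edges with both endpoints in $S$. It is connected whenever $G[S]$ is. Call $S$ *treelike* if this multigraph is a tree. A treelike set carries no loop of $G$.

A *monochromatic path* is a directed path of $G$ on distinct vertices whose edges share one color. Let $b(S)=\mathrm{out}(S)+q\cdot\mathrm{in}(S)$, where $\mathrm{out}(S)$ and $\mathrm{in}(S)$ count the edges of $G$ leaving and entering $S$.

Fix $x,\xi\in(0,1)$ and $0<\gamma\le p^2(1-x^q)$. Put $B=2(1+a+1/q)$, $\eta=\xi^{1/\gamma}/B$ and

$$w_1=\exp(\gamma)(q+px+2\xi),\qquad w_2=\exp(\gamma)(x+2\xi),\qquad w_3=\exp(\gamma)(p+qx^q).$$

The weight $W(S)=w_1^{m|S|-d(S)}w_2^{d(S)}w_3^{j(S)}$ is the product of the weights of the pieces of $S$.

**Lemma 8** *Suppose that $y>0$, $z\ge1$ and $\sigma\le1$ satisfy*

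$$\sum_{P\ni v}W(P)\,y^{|P|}z^{L_i(P,v)}\le\sigma\qquad\text{for all }\Gamma,v,i.\tag{4}$$

*Let $t_0\le k\le\eta n$ and $b\le mk$, and put*

$$\nu=\frac{\sigma Bm}{\xi\gamma},\qquad A=m\exp(mt_0+\nu k)\,x^{-b}y^{-k}.$$

*Consider the sets $S$ that are connected in $G$ and have $|S|=k$ and $b(S)\le b$.*

*(a) The probability that one of them is not treelike is at most $A$.*

*(b) For each $v$ and $L$, the probability that one of them is treelike and contains a monochromatic path on $L$ vertices starting at $v$ is at most $Az^{-L}$.*

**Proof:** Condition on $\Gamma$ and fix $S$ of size $k$. Define

$$\omega_e=\Big(\frac e{mn}\Big)^\gamma,\qquad\rho_e=1+\frac{\xi e}{Bmk\,\omega_e},\qquad\pi_e=\frac{H_e}{e-1}\in[0,1],\qquad\pi_1=0 .$$

Let $Y_e=x$ if $e$ leaves $S$, and $Y_e=x^q$ if $e$ enters $S$. Let $Y_e=\omega_e\rho_e$ if $e$ is free with both endpoints in $S$, and $Y_e=1$ in all other cases. Put $X=\prod_{e\le mn}Y_e\exp(\gamma\pi_e)$.

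An edge $e$ with head in $S$ contributes $\sum_{l=e}^{mn-1}1/l\ge\log(mn/e)$ to $\sum_{e'}\pi_{e'}$. This cancels its factor $\omega_e$, if it has one. Hence

$$X\ge x^{b(S)}\prod_{e\text{ free and internal}}\rho_e .\tag{5}$$

If $b(S)\le mk$, then $H_e\le mk(1+1/q)$ for every $e$. Under this bound on $H_e$, (3) gives $r_e\le\min(1,Bmk/e)$. The same holds trivially for $e\le mt_0$, since $k\ge t_0$. Therefore

$$r_e\omega_e\rho_e\le(Bk/n)^\gamma+\xi\le2\xi .$$

So, given the past and this bound on $H_e$, the mean of $Y_e\exp(\gamma\pi_e)$ is at most:

- $w_1$, if the tail and the planned head lie in $S$;
- $w_2$, if $e$ is a defect;
- $w_3$, if $e$ is a planned edge entering $S$;
- $\exp(\gamma\pi_e)(1-p^2(1-x^q)\pi_e)\le1$, for all other $e>mt_0$.

The last case uses (3) and the fact that $e$ is free with probability at least $p$. The remaining early edges contribute at most $\exp(mt_0)$ in total. Successive conditioning gives

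$$\mathbf E[X;\ b(S)\le mk\mid\Gamma]\le\exp(mt_0)W(S).\tag{6}$$

Let $u(v)=Bmk\,\xi^{-1}v^{\gamma-1}n^{-\gamma}$, so that $\sigma\sum_{v\le n}u(v)\le\nu k$. If $v$ is an endpoint of $e$, then $v\le e$ and hence $\rho_e\ge1/u(v)$.

Now fix marked vertices $v_P\in P$ in some of the pieces. Consider the event that $b(S)\le b$ and that the marks are endpoints of distinct internal free edges. By (5), (6) and Markov's inequality, its probability is at most

$$\exp(mt_0)\,x^{-b}\prod_PW(P)\prod_{P\text{ marked}}u(v_P).\tag{7}$$

(a) A connected multigraph that is not a tree has a connected spanning subgraph with exactly one cycle. Its vertices can therefore be assigned distinct incident edges, and so every piece can be marked. Multiply (7) by $1=y^{-k}\prod_Py^{|P|}$ and sum over all families of marked pieces. By (4), the sum of the products is at most

$$\exp\Big(\sum_vu(v)\sum_{P\ni v}W(P)y^{|P|}\Big)\le\exp(\nu k).$$

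(b) Root the tree at the piece $P_0$ containing $v$, and write $v_{P_0}=v$. Mark every other piece at the endpoint of its parent edge. The path repeats no edge, so it moves away from the root and enters each new piece at its mark. Inside a piece it follows planned edges of its color $i$. Hence $L\le\sum_PL_i(P,v_P)$.

Multiply (7) by $y^{-k}z^{-L}\prod_Py^{|P|}z^{L_i(P,v_P)}\ge1$ and sum. The root contributes at most $\sigma\le1$, the other pieces at most $\exp(\nu k)$, and the color a factor $m$. □

### A.3 Sets of linear size

**Lemma 9** *For every $\eta\in(0,\frac12]$ there is $c>0$ such that whp every $S$ with $|S|\ge\eta n$ and $\mathrm{vol}(S)\le mn$ has $|\partial S|\ge cn$.*

**Proof:** Let $w=(1-p/4)^{-1}\le\frac43$ and $x=\eta\log w/16$. For $S\subseteq V_t$, count the heads of $G_m^t$ in $S$ and in $V_t\setminus S$, and let $\Psi_t(S)$ be the smaller count. With boundaries taken in $G_m^t$, put

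$$F_t=\sum_{S\subseteq V_t}x^{|\partial S|}w^{\Psi_t(S)/m}.$$

For $t\ge t_0$ we compare the term of $S$ with those of its two extensions $S$ and $S\cup\{t+1\}$. By symmetry under complements, assume that $S$ holds at most $mt/2$ heads. Let $J$ be the number of new edges landing in $S$. If there is no new loop, the two extensions together multiply the term by at most

$$(x^J+x^{m-J})w^{J/m}\le\mathbb 1\{J=0\}+w\mathbb 1\{J=m\}+3x .$$

If there is a loop, which has probability at most $m/t$, the factor is at most 3.

Let $r$ be the probability that the first new edge lands in $S$. Whatever it does, the second lands in $V_t\setminus S$ with probability at least $p/4$, by (2). So $\Pr(J=0)\le1-r$ and $\Pr(J=m)\le r/w$. It follows that $\mathbf EF_{t+1}\le(1+3x+3m/t)\mathbf EF_t$, and whp $F_n\le\exp(4xn)$.

Let $S$ be as in the statement, and suppose that $|\partial S|\le\eta mn/2$. Then $S$ holds at least $m|S|-|\partial S|$ heads, and its complement holds at least $(mn-|\partial S|)/2$. Thus $\Psi_n(S)\ge\eta mn/2$. The bound on $F_n$ gives $|\partial S|\log(1/x)\ge\frac14\eta n\log w$. □

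### A.4 The price of a community

Given $\delta$ and $\eta$, call a $\delta$-community *regular* if it is treelike and has between $\log\log n$ and $\eta n$ vertices. For a vertex $v$, consider all regular communities $S$ and all monochromatic paths in $S$ starting at $v$. With $L$ the number of vertices on the path, let

$$T(v)=\max\{\kappa_PL+\kappa_S(|S|-L)\}.$$

Put $T(v)=0$ if $v$ lies in no regular community.

**Lemma 10** *For every $\varepsilon\in(0,1)$ there are $\delta\in(0,\frac14]$, $\eta>0$ and $C$ such that:*

*(i) whp $G$ is connected and every $\delta$-community with at least $\log\log n$ vertices is regular;*

*(ii) $\mathbf E\exp((1-\varepsilon)T(v))\le C$ for all large $n$, all $v$ and all $f\in\mathcal F_a$.*

**Proof:** Let $\zeta=\varepsilon/3$, and define $y,z$ by $y=\exp((1-\zeta)\kappa_S)$ and $yz=\exp((1-\zeta)\kappa_P)$. Then $q^my<1-p^m$ and $q^myz<1$. Choose $s$ slightly above $p$, and then small $\theta$ and $\gamma\le p^2/2$. This can be done so that, for $\xi=x$ and all small $x$,

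$$w_3\le(1-\theta)s,\qquad w_1^my\le(1-\theta)(1-s^m),\qquad w_1^myz\le1-\theta .$$

Each summand of (4) is then at most the summand of Lemma 7 times

$$\Big(\frac{w_2}{q\theta^2(1-\theta)}\Big)^{d(P)}.$$

Since $w_2=O(x)$ and $d(P)\ge m\ge2$, condition (4) holds with $\sigma=O(x^2)$. Hence $\nu=O(x)$.

Fix $x$ so small that also $\sigma\le1$, $x^q\le\frac12$ and $\nu\le\zeta\kappa_S/2$. This fixes $\eta$. Choose $\delta\le\frac14$ with $4\delta m\log(1/x)\le\zeta\kappa_S/2$, and small enough that Lemma 9 excludes $\delta$-communities larger than $\eta n$.

A $\delta$-community of size $k$ has $b(S)\le4\delta mk$. So Lemma 8 applies with $A=O(\exp(-(1-2\zeta)\kappa_Sk))$. Summing part (a) over $k\ge\log\log n$ proves the regularity claim. Part (b) bounds the probability of a given pair $(k,L)$ by

$$O\big(\exp(-(1-2\zeta)(\kappa_PL+\kappa_S(k-L)))\big).$$

Summing over $1\le L\le k$ proves (ii).

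It remains to prove connectivity. If $G$ is disconnected, some component is a $0$-community, and its oldest vertex $t$ has $m$ loops. This component is not treelike, so whp it has fewer than $\log\log n$ vertices. The probability that any $t>K$ has $m$ loops is at most $\sum_{t>K}t^{-m}\le1/K$. If a fixed $t\le K$ has a loop, each later $t'>t_0$ attaches to it with conditional probability at least $p/(mt')$. It then has $\Omega(\log n)$ neighbors whp. Letting $K\to\infty$ finishes the proof. □

By Markov's inequality and a union bound, whp

$$\max_vT(v)\le\Lambda:=\frac{1+\varepsilon}{1-\varepsilon}\log n .\tag{8}$$

Every regular community containing $v$ has $\kappa_S|S|\le T(v)$. Since $\varepsilon$ is arbitrary, Theorem 1 follows. □

## B Proof of Theorem 3

Fix a small $\varepsilon$ and take $\delta$ from Lemma 10. Let $\chi=(1-\varepsilon)\kappa_P$. Choose $\zeta\in(0,\frac14]$ so that

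$$\varrho:=\exp(\chi)(q+2\zeta)^m+3m\zeta\exp(2\chi)<1 .$$

Put $n'=\lfloor(1-\zeta)n\rfloor$ and $G'=G_m^{n'}$. Let $T'$ be the variable $T$ for $G'$.

**Reaching $G'$.** Start from $v$. While the current vertex exceeds $n'$, apply the first available rule.

1. If one of its edges copies an edge of $G'$, move to the tail of that edge, at cost 2.
2. If it sends an affinity edge, move to its head, at cost 1.
3. If it copies an edge with an older tail, move to that tail, at cost 2.

If no rule applies, the vertex has $m$ loops. Whp no vertex after $n'$ does, and in that exceptional case we end at vertex 1 at no further cost. Let $\hat v$ be the final vertex and $\ell(v)$ the total cost. Outside the exceptional case, $\ell(v)$ bounds the distance from $v$ to $\hat v$.

Each step examines new independent choices, and $(\ell(v),\hat v)$ is independent of $G'$ and its plan. Rule 2 is used with probability at most $(q+2\zeta)^m$, and Rule 3 with probability at most $3m\zeta$. Rule 1 ends the walk. Hence $\mathbf E\exp(\chi\ell(v))\le\exp(2\chi)/(1-\varrho)$. Together with Lemma 10(ii), this shows that whp

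$$\ell(v)+T'(\hat v)/\kappa_P\le\Lambda/\kappa_P\qquad\text{for all }v.\tag{9}$$

**Growing a ball.** Work on the event of Lemma 10(i) for $G'$. Suppose that the ball in $G'$ around $u$ of radius $r\ge T'(u)/\kappa_P+\log\log n$ is a $\delta$-community. It has more than $r$ vertices, so it is regular and carries no loop. It therefore contains a path of color 1 on $r+1$ vertices starting at $u$. This contradicts the definition of $T'(u)$.

Beyond that radius the volume thus grows by a factor $1+\delta$ per step, until it exceeds $mn'$. After $\varepsilon\log n$ further steps, the ball meets a set $U(u)$ of at least $n^{c_0}$ edges of $G'$. Here $c_0>0$ is a constant.

**Finding hubs.** Let $N=mn'$. For fixed $\alpha\in(0,1)$ put $s=2\lceil n^{1-\alpha}\rceil$. The *family* of an edge $e\le s$ consists of $e$ and the edges in $(s,N]$ whose chain of copies first enters $\{1,\dots,s\}$ at $e$. Families are disjoint, and the members of a family share a head. We claim that whp at least $s/2$ families have size $\Omega(n^{p\alpha})$.

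Fix any $s/2=r+1$ families, and let $Q_e$ count their members up to edge $e$. Edge $e+1$ joins them with probability at least $pQ_e/(e+1)$. If it does, $\binom{Q_e-1}r^{-1}$ is multiplied by $1-r/Q_e$. With $R=((N+1)/(s+1))^p$, we obtain

$$\mathbf E\binom{Q_N-1}r^{-1}\le\prod_{e=s+1}^N\Big(1-\frac{pr}e\Big)\le R^{-r}.$$

Since $\binom{Q-1}r\le(3Q/r)^r$, it follows that $\Pr(Q_N\le rR/48)\le16^{-r}$. There are at most $4^{r+1}$ choices of families. So whp even the $s/2$ smallest families have total size above $rR/48$, which proves the claim. Call the $s/2$ largest families the *$\alpha$-hubs*. Together they contain $\Omega(n^{1-q\alpha})$ edges.

**Joining hubs.** Condition on all choices in $G'$, and let $U,U'$ be sets of its edges. A vertex after $n'$ *links* them if its first edge copies an edge of $U$ and its second copies an edge of $U'$. The late vertices do so independently, each with probability at least $p^2|U||U'|/(mn)^2$. If $|U||U'|\ge n^{1+\Omega(1)}$, a link exists with probability $1-\exp(-n^{\Omega(1)})$.

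Since $a<1$, we have $p>\frac12>q$. We can therefore choose $0<\alpha_1<\dots<\alpha_J<1$ with

$$q\alpha_1<c_0,\qquad q\alpha_{j+1}<p\alpha_j,\qquad2p\alpha_J>1 .$$

A union bound over polynomially many pairs shows that whp:

- every $U(u)$ is linked to some $\alpha_1$-hub;
- every $\alpha_j$-hub with $j<J$ is linked to some $\alpha_{j+1}$-hub;
- any two $\alpha_J$-hubs are linked.

Any two of the balls are then within distance $O(J)$. By (9), the diameter is at most $2\Lambda/\kappa_P+2\varepsilon\log n+O(\log\log n)$. Since $\varepsilon$ is arbitrary, the theorem follows. □

## C Proof of Theorem 4

We first refine the usual proof of Cheeger's inequality to show that a small eigenvalue must come from a single community. Let $\mu$ be the minimum of $\mathcal E(h)/\|h\|^2$ over nonzero $h$ supported on a $\delta$-community. Put $\mu=\infty$ if there is none.

**Lemma 11** *If $G$ is connected, then $\lambda^{-1/2}\le\mu^{-1/2}+\sqrt2/\delta$.*

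**Proof:** Take an eigenfunction $g_0$ for $\lambda$, with its sign chosen so that $\mathrm{vol}\{g_0>0\}\le mn$. Its positive part $g$ satisfies $\mathcal E(g)\le\lambda\|g\|^2$, as one sees by testing the eigenvalue equation against $g$.

Consider the components of the sets $\{g>s\}$ for $s\ge0$. Any two are nested, or else disjoint and non-adjacent. Among those that are $\delta$-communities, let $S_1,S_2,\dots$ be the maximal ones. Let $s_j$ be the maximum of $g$ over the outside neighbors of $S_j$, so that $g>s_j$ on $S_j$. Define $g_2=g-s_j$ on $S_j$ and $g_2=0$ elsewhere, and put $g_1=g-g_2$.

Across each edge, $g_1$ and $g_2$ change by no more than $g$ does. So both have energy at most $\mathcal E(g)$. As the $S_j$ are non-adjacent, $\|g_2\|^2\le\mathcal E(g)/\mu$.

The set $\{g_1>s\}$ is obtained from $\{g>s\}$ by deleting the components that lie in some $S_j$ with $s_j\le s$. No remaining component is a $\delta$-community. Such a component would lie inside some $S_j$ with $s<s_j$, yet it would then contain $S_j$ and one of its outside neighbors.

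Hence $|\partial\{g_1>s\}|\ge\delta\,\mathrm{vol}\{g_1>s\}$ for all $s\ge0$. Integrating against $2s\,ds$ and applying Cauchy-Schwarz gives

$$\delta\|g_1\|^2\le\sum_{\text{edges }uv}|g_1(u)^2-g_1(v)^2|\le\sqrt{2\mathcal E(g)}\,\|g_1\| .$$

The claim now follows from $\|g\|\le\|g_1\|+\|g_2\|$. □

It remains to bound $\mu$ on the events of Lemma 10(i) and (8). Let $h$ be supported on a $\delta$-community $S$ of size $k$, and let $M=\max|h|$.

If $k<\log\log n$, connectivity gives $\mathcal E(h)\ge M^2/k$, while $\|h\|^2\le4mkM^2$. The quotient is then much larger than $\log^{-2}n$.

Otherwise $S$ is regular and carries no loop. View every edge as a unit interval and extend $h$ linearly. Put $\omega=\kappa_B/\Lambda$.

Fix a color. Follow it from a vertex where $|h|=M$ until it first leaves $S$. This path has $L$ edges and $L$ vertices in $S$, for some $L\ge1$. With $\vartheta=\omega L$, inequality (8) gives

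$$\kappa_P\vartheta+\kappa_S\,\omega(k-L)\le\kappa_B .$$

Since $\kappa_B\le\kappa_P\pi/2$, we have $\vartheta\le\pi/2$. Then (1) gives $\omega(k-L)\le\cot\vartheta$.

Parametrize the path by $s\in[0,L]$ with $h(0)=0$. Picone's identity reads

$$h'^2-\omega^2h^2=(h'-\omega h\cot\omega s)^2+(\omega h^2\cot\omega s)'.$$

So the integral of $h'^2-\omega^2h^2$ over the path is at least $\omega M^2\cot\vartheta$. The other $k-L$ edges of this color with tail in $S$ contribute at least $-\omega^2M^2(k-L)$. The total for each color is therefore nonnegative.

On an edge entering $S$, the function vanishes at one end, so $\int h'^2=3\int h^2\ge\omega^2\int h^2$. Summing over all edges gives

$$\mathcal E(h)\ge\omega^2\int h^2=\omega^2\Big(\tfrac12\|h\|^2-\tfrac16\mathcal E(h)\Big).$$

Thus $\mu\ge(1-o(1))\omega^2/2$, and Lemma 11 gives $1/\lambda\le(2+o(1))(\Lambda/\kappa_B)^2$. Since $\varepsilon$ is arbitrary, the theorem follows. □

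## D Proof of Theorem 5

Only the upper bound in (i) remains. For $|S|=k$ we have $\mathrm{vol}(S)=2mk-\mathrm{out}(S)+\mathrm{in}(S)$. So $\phi(S)\le\varphi$ is equivalent to

$$\mathrm{out}(S)+(1-\psi)\,\mathrm{in}(S)\le\psi mk .$$

Since $1-\psi>q$, this implies $b(S)\le\psi mk$.

We apply Lemma 8 with

$$x=\frac{q\psi}{p(1-\psi)},\qquad\xi=\gamma=\frac1m,\qquad y=m^{-4}\Big(1-\frac1m\Big)^mw_1^{-m},\qquad z=1 .$$

Then $x\in(0,1)$ and $(q+px)x^{-\psi}=\exp(-I)$. For large $m$ we have $\gamma\le p^2(1-x^q)$ and $w_3\le1-1/m$. Also $w_2\le w_1$. Therefore

$$W(P)y^{|P|}\le m^{-3}\cdot m^{-|P|}(1-1/m)^{j(P)+m|P|}.$$

The set $P$ has at most $j(P)+m|P|$ outside neighbors in $\Gamma$. So the factor after $m^{-3}$ is at most the probability that $P$ is the open cluster of $v$ in site percolation on $\Gamma$ with parameter $1/m$. Hence (4) holds with $\sigma=m^{-3}$, and $\nu=B$.

Since $w_1^m\le\exp(1+2/q)(q+px)^m$, for large $m$ we get

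$$A\le m\exp(mt_0)\exp\big(-k(mI-5\log m)\big).$$

Add part (a) of Lemma 8 to part (b) with $L=1$, summed over $v$. A $\varphi$-community of size $k\in[t_0,\eta n]$ then exists with probability at most $(n+1)A$. The sum of these bounds over $k>\log n/(mI-6\log m)$ tends to zero. □
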